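# An Order Barrier for Discrete Diffusion Solvers: Second Order Is Attainable and Cannot Be Exceeded

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order solvers are meant to reduce the number of network evaluations that a discrete diffusion model needs. The known second-order guarantees assume that an extrapolated intensity stays positive. Both the removal of this assumption and the construction of higher-order methods have been left open. We show that the best order achievable uniformly in the sequence length is exactly two. For every network with bounded first and second discrete derivatives, a new solver with $N$ evaluations can be coupled with exact simulation so that each token differs with probability $\widetilde{\mathcal O}(N^{-2})$. No positivity is assumed. Conversely, no adaptive randomized algorithm achieves error $o(N^{-2})$, even for masked models whose denoiser is a single linear layer. Weakening the error criterion does not restore arbitrary order: even two-token marginals cannot be approximated beyond order five.

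## 1 Introduction

A discrete diffusion model [2, 3] generates $d$ tokens by running a jump process whose intensities come from a neural network. Exact simulation [4] uses about one network evaluation per jump, hence at least order $d$ evaluations. The $\tau$-leaping method [2, 5] updates all tokens at once, but is only first-order accurate.

For ordinary differential equations, smoothness can always be converted into speed. If the derivatives of the vector field are bounded as multilinear maps on $\ell^\infty$, a Runge–Kutta method of order $p$ has error $\mathcal O(N^{-p})$ in every coordinate, whatever the dimension. Ren et al. [1] began the corresponding program for discrete diffusion with their $\theta$-RK-2 and $\theta$-Trapezoidal methods. They left two questions. The first is whether their positivity assumption, inherited from [6, 7], can be removed. The second is whether the order can be raised further.

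We answer both questions for accuracy that is uniform in $d$, which is what matters when there are far fewer evaluations than tokens. Let $q_T$ be the output law of exact simulation, $\widehat q$ that of a solver, and $\mathcal W_1$ the Wasserstein distance for the fraction of differing tokens. We prove that

$$
\inf_{\text{solvers with }N\text{ evaluations}}\ \ \sup_{d,\ \text{regular networks}}\ \mathcal W_1(q_T,\widehat q\,)=\widetilde\Theta(N^{-2}). \tag{1.1}
$$

**Our Contributions.**

- We construct a solver with *unconditional, dimension-free second-order accuracy* (Thm. 5.2). It allows vanishing intensities and hard constraints. For local and softmax networks, its bound is also independent of the vocabulary size.
- We prove a matching *order barrier for all algorithms* (Thm. 5.3). It holds for linear denoisers, so further smoothness cannot remove it.
- We show that *the weak order is also bounded*, already for statistics of two tokens (Thm. 5.4).

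### 1.1 Related Works

**Solvers for Discrete Diffusion Models.** Sharp guarantees for $\tau$-leaping are given in [9]. The corrected samplers of [10] are analyzed with step counts that grow with $d$. The bounds of [1] are conditional on positivity and do not track the dimension.

**High-Order Schemes for Jump Processes.** The trapezoidal construction originates in [6, 7]. For reaction networks, negative intensities are negligible when all populations are large [7], but tokens have no such scaling. The closest algorithm to ours is that of Scott, McCallum and Foster [8], who undo first-stage jumps by binomial thinning when the extrapolated intensity is negative. This improves the constant in their local error bound, but not its order. We also undo jumps, by a different rule. Coupling bounds for Euler and midpoint leaping appear in [11] for population processes and in [12] for long-range spin systems.

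**Order Barriers and Query Lower Bounds.** The barriers of Dahlquist [13] and Sheng [14] concern prescribed families of schemes. That of Clark and Cameron [15] concerns pathwise approximation from given noise increments. Ours restricts only the number of evaluations and concerns only the terminal law. The diffusion lower bounds of [16, 17, 18] exploit sharp transitions of the score or of the conditional entropy. Our hard networks are linear or quadratic.

## 2 Preliminaries

### 2.1 Discrete Diffusion Models

The state space is $[S]^d$. A trained network specifies the intensity $\mu^i_s(x,a)\ge0$ at which token $i$ changes to the letter $a$, with $\mu^i_s(x,x^i)=0$. We write $\mu^i_s(x)\in\mathbb R^S$ for the vector of these intensities. They define the learned backward process $(y_s)_{0\le s\le T}$, whose law is $q_s$. The initial law $q_0$ is known, and any early stopping is absorbed into $T$. We do not require $\mu$ to be the exact score of a distribution, so imperfect and guided networks are included.

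In a *masked model*, all tokens start masked, unmasked tokens never move, and a masked token has time-independent intensities of total mass one. Other noise schedules are time changes of this one. We write $q_\infty$ for the law after complete unmasking.

We use the next-reaction construction of $y$ [19]. Take independent $\mathrm{Exp}(1)$ *clocks* $\xi^{(n)}_{ia}$. The $n$-th jump of token $i$ occurs when, for some $a$, the integral of $\mu^i_s(y_s,a)$ since its previous jump reaches $\xi^{(n)}_{ia}$. The token then moves to that $a$.

### 2.2 Solvers and Error Metrics

One *evaluation* at $(s,x)$ returns $\mu^i_s(x)$ for every $i$. A *solver* is a randomized algorithm that makes at most $N$ adaptively chosen evaluations and outputs a state, whose law we call $\widehat q$. Its other computations are unrestricted.

With minima taken over couplings $(X,X')$ of $p$ and $p'$, define

$$
\mathcal W_1(p,p')=\min\frac1d\sum_i\mathbb P(X^i\ne X'^i),\qquad
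\mathcal W_\infty(p,p')=\min\max_i\mathbb P(X^i\ne X'^i).
$$

Both are metrics, and $\mathcal W_1\le\mathcal W_\infty$. Marginals on any $k$ tokens differ by at most $k\mathcal W_\infty$ in total variation. We prove the upper bound in (1.1) for $\mathcal W_\infty$ and the lower bound for $\mathcal W_1$.

## 3 Limitations of Existing Two-Stage Schemes

With step size $\kappa$, both methods of [1] first leap for time $\theta\kappa$ with the current intensity $\mu$, and evaluate $\mu^*$ at the resulting state.

- The $\theta$-Trapezoidal method continues from that state for time $(1-\theta)\kappa$ with intensity $(\alpha_1\mu^*-\alpha_2\mu)_+$, where $\alpha_1=\alpha_2+1=\frac1{2\theta(1-\theta)}$.
- The $\theta$-RK-2 method restarts and leaps for time $\kappa$ with intensity $\mathbf 1_{\mu>0}\big((1-\frac1{2\theta})\mu+\frac1{2\theta}\mu^*\big)_+$.

Multiple jumps of one token in a leap are rejected. In a masked model, the trapezoidal extrapolation is negative whenever the first stage unmasks a token. The next example shows that second order can indeed be lost.

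**Proposition 3.1.** *Consider the masked model with the exact denoiser of the uniform law on $\{++,--\}$. For $\theta\in(0,1)$, $T\ge1$ and $\kappa\le\frac12$, both methods satisfy $\mathcal W_1(q_T,\widehat q\,)\ge c_\theta\kappa$.*

*Proof.* The exact process never produces opposite letters. If the first stage makes no jump, the second-stage intensity of either method equals $\mu$. Hence both tokens are still masked after $n$ steps with probability at least $e^{-4n\kappa}$.

From that state, the first stage of the trapezoidal method produces opposite letters with probability $\gtrsim\theta^2\kappa^2$. The second stage of RK-2 does so with probability $\gtrsim\kappa^2$. These outcomes are permanent. Summing over $n<1/\kappa$ proves the claim. ∎

## 4 Algorithm: The Retraction Method

Our solver proposes jumps with frozen intensities. It then checks every clock against the integrated intensity along the proposed path, and retracts or adds jumps accordingly.

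Let $\kappa\le\frac12$ and $m=\lceil\log_2(1/\kappa)\rceil$. The *class* of an intensity $\lambda>0$ is $\lfloor\log_2(1/\lambda)\rfloor$, clipped to $\{0,\dots,m\}$.

> **Algorithm 1: One step of the retraction method**
>
> **Input:** a state $x$ at time $s$. All evaluations use the time $\rho=s+\kappa/2$.
>
> 1. **Propose.** Evaluate $\lambda_{ia}=\mu^i_\rho(x,a)$, and draw independent $\xi_{ia},\xi'_{ia}\sim\mathrm{Exp}(1)$. Let $\tau_i=\min_a\xi_{ia}/\lambda_{ia}$, attained at $a_i$. Put $A=\{i:\tau_i\le\kappa\}$ and $w_i=1-\tau_i/\kappa$. For $B\subseteq A$, let $x^B$ be $x$ with each token $j\in B$ set to $a_j$, and let
> $$\varphi_{ia}(B)=\mu^i_\rho(x^B,a)-\lambda_{ia}.$$
>
> 2. **Evaluate.** Let $A_k$ consist of the $j\in A$ for which $\lambda_{ja_j}$ has class $k$. Let $A_{kb}$ consist of the $j\in A_k$ for which the $b$-th binary digit of $w_j$ is one. Put $G_0=[d]$ and draw independent uniform subsets $G_1,\dots,G_{3m}$ of $[d]$. Evaluate the network at $x^A$, and at $x^{A_{kb}\cap G_r}$ for $0\le k\le m$, $1\le b\le m$, $0\le r\le3m$.
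>
> 3. **Integrate.** If $i\notin A_{kb}$, put $\psi^{kb}_{ia}=\varphi_{ia}(A_{kb})$. Otherwise let $\psi^{kb}_{ia}$ be the first entry of largest modulus in $(\varphi_{ia}(A_{kb}\cap G_r))_{r:\,i\notin G_r}$, or zero if this list is empty. Put $v_{ia}=\sum_{k,b}2^{-b}\psi^{kb}_{ia}$.
>
> 4. **Decide.** Say that $a$ *fires* at $i$ if $\xi_{ia}\le\kappa(\lambda_{ia}+v_{ia})$.
>    - If $i\notin A$, move it to the smallest letter that fires, if there is one.
>    - If $i\in A$ and $a_i$ does not fire, retract the proposal and keep $x^i$.
>    - If $i\in A$ and $a_i$ fires, move it to $a_i$. Then move it to the smallest $c$ with $\xi'_{ic}\le(\kappa-\tau_i)\mu^i_\rho(x^A,c)$, if there is one.

A step uses $2+m(m+1)(3m+1)$ evaluations, in two parallel batches. The design rests on three observations.

(i) Whether a clock rings depends only on the integrated intensity at the end of the step. This integral still respects the order of events. If two proposals exclude each other, the earlier one is kept and the later one is retracted.

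(ii) To second order, the integral is $\kappa\big(\lambda_{ia}+\sum_{j\in A\setminus\{i\}}w_j\varphi_{ia}(\{j\})\big)$. The network does not accept a fraction $w_j$ of a jump, but it accepts each binary digit of $w_j$.

(iii) A token that is changed in a query no longer reports the intensities out of its old letter. The sets $G_r$ let it recover its strongest interaction, in the spirit of heavy-hitter sketches [20]. The classes ensure that a rare proposal misses only other rare proposals.

## 5 Theoretical Analysis

### 5.1 Assumptions

Write $D_j^cf(x)=f(x^{j\to c})-f(x)$, where $x^{j\to c}$ is $x$ with token $j$ set to $c$.

**Assumption 5.1 (Bounded Discrete Derivatives).** The intensities are $C^2$ in time. There are $L\ge1$ and nonnegative numbers $L_{ij},L_{ijl}$, with $\sum_jL_{ij}\le L$ and $\sum_{j,l}L_{ijl}\le L$ for every $i$, such that for all distinct $i,j,l$ and all $s,x,c,c'$:

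1. $\|\partial_s^n\mu^i_s(x)\|_1\le L$ for $n=0,1,2$;
2. $\|D_j^c\,\partial_s^n\mu^i_s(x)\|_1\le L_{ij}$ for $n=0,1$;
3. $\|D_j^cD_l^{c'}\mu^i_s(x)\|_1\le L_{ijl}$.

This is a second-order version of Liggett's condition for particle systems [21]. It puts no lower bound on the intensities and no restriction on how a token depends on its own letter.

To track the vocabulary size, we also use the total relative decrease

$$
\beta=\sup_{s,x,i,a}\ \frac{\sum_{j\ne i}\max_c\big(D_j^c\mu^i_s(x,a)\big)_-}{\mu^i_s(x,a)},\qquad \tfrac00:=0 .
$$

If each token depends on at most $K$ others, then $\beta\le K$, even under hard constraints. If the intensities are a softmax of logits that token $j$ can change by at most $\ell_{ij}$ in sup norm, then $\beta\le2\max_i\sum_j\ell_{ij}$. No bound on $\beta$ is assumed below.

### 5.2 Convergence Guarantees

**Theorem 5.2 (Unconditional Second-Order Convergence).** *Under Assump. 5.1, running $T/\kappa$ steps of Alg. 1 from $q_0$ gives*

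$$
\mathcal W_\infty(q_T,\widehat q\,)\le C_L\,\Gamma\,T\kappa^2\big(\log^3(1/\kappa)+\min\{S,\beta\}\big).
$$

*Here $C_L$ depends only on $L$. One may take $\Gamma=e^{LT}$ in general, and $\Gamma=e^L$ for masked models.*

For fixed $L,T$ and bounded $\min\{S,\beta\}$, the error with $N$ evaluations is $\mathcal O(N^{-2}\log^9N)$. For masked models, $\mathcal W_\infty(q_T,q_\infty)\le e^{-T}$. Taking $T=2\log N$ therefore also gives error $\widetilde{\mathcal O}(N^{-2})$ relative to $q_\infty$.

The proof is in App. A. It drives the solver and the exact process with the same clocks, and freezes one token at a time to make its clocks independent of its environment.

### 5.3 Order Barriers

Use the alphabet $\{0,\pm1\}$, with $0$ as the mask. A *linear masked model* has

$$
\mu^i(x,\pm1)=\mathbf 1\{x^i=0\}\,\frac{1\pm(Wx)_i}{2},\qquad W_{ii}=0,\quad \sum_j|W_{ij}|\le\tfrac12 .
$$

It satisfies Assump. 5.1 with $L=1$. Its denoiser takes values in $[\frac14,\frac34]$, and all its mixed differences vanish.

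**Theorem 5.3 (Second-Order Barrier).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge1$, $d\ge CN^8$ and $T\in[1,\infty]$. For every solver with $N$ evaluations, there is a linear masked model for which*

$$
\mathcal W_1(q_T,\widehat q\,)\ge cN^{-2},\qquad \mathrm{TV}(q_T,\widehat q\,)\ge0.8,\qquad D_{\rm KL}(q_T\,\|\,\widehat q\,)\ge c\,dN^{-6}.
$$

Together, Thms. 5.2 and 5.3 prove (1.1) for all fixed $S\ge3$, $L\ge1$ and $T\ge1$.

The hard model, analyzed in App. B, has three layers. About $N$ *sources* unmask at random times. Each *relay* chooses its letter from a hidden linear combination of the sources visible when it unmasks. Many *readers* then record the letter and unmasking time of each relay in the final sample. The sample thus reveals more directions of the hidden weights than $N$ evaluations can.

One might hope for arbitrary order when only a few tokens are tested. This also fails.

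**Theorem 5.4 (Bounded Weak Order).** *There is an absolute $c>0$ with the following property. For every $N\ge1$, every sufficiently large $d$, and every solver with $N$ evaluations, there is a masked model such that some two-token marginals of $q_\infty$ and $\widehat q$ differ by at least $cN^{-5}$ in total variation. The model satisfies Assump. 5.1 with $L=4$, and its denoiser is quadratic in the indicators $\mathbf 1\{x^j\ne0\}$.*

The proof is in App. C.

**Remark 5.5 (Score Error).** For any target $p$, we have $\mathrm{TV}(p,\widehat q\,)\le\mathrm{TV}(p,q_T)+d\,\mathcal W_\infty(q_T,\widehat q\,)$. So Alg. 1 inherits every total variation guarantee for exact simulation, without amplifying the score error.

**Remark 5.6 (Scope of the Barriers).** The barriers concern reproducing the law that a given network defines. The hard networks are not exact scores of a data distribution, and one token in them may influence many others. We make no claim about samplers that are promised exact scores.

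## 6 Conclusion and Future Works

Second-order inference for discrete diffusion needs no positivity assumption, and its accuracy need not deteriorate with the sequence length. In the Wasserstein–Hamming distance, no solver does better beyond logarithmic factors, however smooth the network. Higher-order solvers must therefore use additional structure or a weaker error criterion.

These results are theoretical. We have not tested Alg. 1, and its polylogarithmic cost per step may matter at small budgets. It remains open whether this overhead can be removed, whether five is the exact barrier for two-token marginals, and whether the barriers persist when all jump intensities are positive.

## References

[1] Y. Ren, H. Chen, Y. Zhu, W. Guo, Y. Chen, G. M. Rotskoff, M. Tao, L. Ying. Fast solvers for discrete diffusion models: Theory and applications of high-order algorithms. NeurIPS, 2025.

[2] A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.

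[3] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

[4] H. Chen, L. Ying. Convergence analysis of discrete diffusion model: Exact implementation through uniformization. Preprint, 2024.

[5] D. T. Gillespie. Approximate accelerated stochastic simulation of chemically reacting systems. J. Chem. Phys., 2001.

[6] D. F. Anderson, J. C. Mattingly. A weak trapezoidal method for a class of stochastic differential equations. Commun. Math. Sci., 2011.

[7] Y. Hu, T. Li, B. Min. A weak second order tau-leaping method for chemical kinetic systems. J. Chem. Phys., 2011.

[8] M. Scott, S. McCallum, J. Foster. A binomial-adjusted θ-trapezoidal tau-leaping method for chemical kinetic systems. arXiv:2611.16975.

[9] D. Dmitriev, Z. Huang, Y. Wei. Efficient sampling with discrete diffusion models: Sharp and adaptive guarantees. arXiv:2602.15008.

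[10] Z. Wan et al. Corrected samplers for discrete flow models. arXiv:2601.22519.

[11] D. F. Anderson, A. Ganguly, T. G. Kurtz. Error analysis of tau-leap simulation methods. arXiv:0909.4790.

[12] R. McVinish, L. Hodgkinson. Fast approximate simulation of finite long-range spin systems. arXiv:1910.03725.

[13] G. Dahlquist. A special stability problem for linear multistep methods. BIT, 1963.

[14] Q. Sheng. Solving linear partial differential equations by exponential splitting. IMA J. Numer. Anal., 1989.

[15] J. M. C. Clark, R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, 1980.

[16] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857.

[17] S. Chen, K. Cong, J. Li. Optimal inference schedules for masked diffusion models. Preprint, 2025.

[18] S. Chen, L. Wang. Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.

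[19] D. F. Anderson. A modified next reaction method for simulating chemical systems with time dependent propensities and delays. J. Chem. Phys., 2007.

[20] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP, 2002.

[21] T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

[22] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[23] L. Lovász, B. Szegedy. Finitely forcible graphons. J. Combin. Theory Ser. B, 2011.

## Appendix A. Convergence Analysis of the Retraction Method

In this appendix, implicit constants depend only on $L$. We use two elementary facts.

First, in $y$, and in any version of $y$ with some tokens frozen, jump times can be obtained by thinning independent Poisson processes of rate $L$. So within one step, a given token jumps at least $n$ times with probability at most $(L\kappa)^n$. Two given tokens both jump with probability at most $(L\kappa)^2$.

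Second, if $x^i=x'^i$, telescoping gives

$$
\|\mu^i_s(x)-\mu^i_t(x')\|_1\le L|s-t|+\sum_jL_{ij}\mathbf 1\{x^j\ne x'^j\}. \tag{A.1}
$$

### A.1 Reduction to One Step

**Lemma A.1 (Stability).** *If $P$ is the transition kernel of $y$ between two times in $[0,T]$, then $\mathcal W_\infty(pP,p'P)\le\Gamma\,\mathcal W_\infty(p,p')$.*

*Proof.* Start from an optimal coupling, of value $u_0$. When token $i$ agrees in the two copies, let it jump in both at the minimum of the two intensities, and separately at the remaining rates. By (A.1), the disagreement probabilities satisfy $u_i'\le\sum_jL_{ij}u_j$. Grönwall's inequality gives the factor $e^{LT}$.

For a masked model, give both copies the same $\mathrm{Exp}(1)$ unmasking times and couple the letters maximally. Let $u(t)$ be the largest disagreement probability after time $t$, over all tokens and all versions of this coupling with a set of tokens frozen. Conditioning on the unmasking time of $i$ being $s$ amounts to freezing $i$ before $s$. Hence
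$$u(t)\le u_0+L\int_0^te^{-s}u(s)\,ds,$$
and $u(t)\le e^Lu_0$. ∎

**Proposition A.2 (Local Error).** *From any state $x$, the output $\widehat y$ of Alg. 1 can be coupled with the exact state $y_\kappa$ after one step so that, for every $i$,*

$$
\mathbb P(\widehat y^{\,i}\ne y_\kappa^i)\lesssim\big(m^3+\min\{S,\beta\}\big)\kappa^3 .
$$

*Proof of Thm. 5.2.* Replace exact steps by steps of Alg. 1 one at a time, starting with the first. By Lem. A.1, each replacement changes the terminal law by at most $\Gamma$ times the bound of Prop. A.2. There are $T/\kappa$ replacements. ∎

### A.2 Proof of Prop. A.2

Shift time so that the step is $[0,\kappa]$, and drive $y$ with $\xi^{(1)}=\xi$ and $\xi^{(2)}=\xi'$. This one coupling serves all tokens. Fix $i$, and omit it from $\lambda_{ia},\xi_{ia},\xi'_{ia},\varphi_{ia},\psi^{kb}_{ia},v_{ia}$. Write $B^\circ=B\setminus\{i\}$. Let $\mathcal G$ be generated by the sets $G_r$ and the clocks of all other tokens.

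Let $Y$ be the process driven by the same clocks with token $i$ frozen. It is $\mathcal G$-measurable. Define

$$
\Lambda_a(t)=\int_0^t\mu^i_s(Y_s,a)\,ds,\qquad
\sigma_a=\inf\{t\le\kappa:\Lambda_a(t)\ge\xi_a\},\qquad
\gamma_a=\int_0^\kappa|\mu^i_s(Y_s,a)-\lambda_a|\,ds,
$$

with $\inf\emptyset=\infty$. The processes $y$ and $Y$ agree until $i$ first jumps. That jump therefore occurs at $\sigma=\min_a\sigma_a$, to the minimizing letter $a^*$. By (A.1),

$$
\sup_{t\le\kappa}|\Lambda_a(t)-\lambda_at|\le\gamma_a,\qquad \sum_a\gamma_a\le2L\kappa,\qquad \mathbb E\sum_a\gamma_a\lesssim\kappa^2. \tag{A.2}
$$

For $j\in A^\circ$, put $J_j=\varphi(\{j\})\in\mathbb R^S$. Proposals are independent across tokens, and $\mathbb P(j\in A)\le L\kappa$. Hence $\mathbb E\sum_{j\in A^\circ}\|J_j\|_1\lesssim\kappa$. Telescoping twice gives, for all $B\subseteq A^\circ$,

$$
\Big\|\varphi(B)-\sum_{j\in B}J_j\Big\|_1\le\Xi:=\sum_{j\ne l\in A^\circ}L_{ijl},\qquad \mathbb E\,\Xi\lesssim\kappa^2. \tag{A.3}
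$$

Finally, let $\bar v=\sum_{k,b}2^{-b}\varphi(A_{kb}^\circ)$. This vector is $\mathcal G$-measurable, and it equals $v$ when $i\notin A$.

**Decomposition of the Error.** Let $Y'$ be the process in which $i$ is frozen after its first jump. On the event $H=\{i\in A,\ \sigma\le\kappa,\ a^*=a_i\}$, put

$$
\Lambda'_c=\int_\sigma^\kappa\mu^i_s(Y'_s,c)\,ds,\qquad \widehat\Lambda'_c=(\kappa-\tau_i)\,\mu^i_\rho(x^A,c).
$$

Consider five events.

- **(I)** Some $\xi_a$ lies between $\Lambda_a(\kappa)$ and $\kappa(\lambda_a+\bar v_a)$.
- **(II)** $i\in A$, and replacing $v$ by $\bar v$ changes whether $a_i$ fires.
- **(III)** $i\in A$, $\sigma\le\kappa$ and $a^*\ne a_i$.
- **(IV)** $i\notin A$, and either two letters have $\sigma_a\le\kappa$ or $i$ jumps at least twice in $y$.
- **(V)** $H$ holds, and either some $\xi'_c$ lies between $\Lambda'_c$ and $\widehat\Lambda'_c$, or two letters have $\xi'_c\le\Lambda'_c$, or $i$ jumps at least three times in $y$.

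Suppose none occurs. If $i\notin A$, the letters that fire are exactly those with $\sigma_a\le\kappa$. There is at most one such letter and no second jump, so $\widehat y^{\,i}=y^i_\kappa$.

If $i\in A$, then $a_i$ fires exactly when $\sigma_{a_i}\le\kappa$. If it does not fire, the exact token does not move either, by the exclusion of (III). If it fires, then $H$ holds, and the second jumps agree by the exclusion of (V). Again $\widehat y^{\,i}=y^i_\kappa$.

It remains to bound the five probabilities. We use repeatedly that, given $\mathcal G$, the clocks of $i$ are independent with densities at most one.

**Error (I): Quadrature.** Let $B(s)=\{j\in A^\circ:\tau_j\le s\}$ and $Z_s=x^{B(s)}$. We claim that $\mathbb P(Y^j_s\ne Z^j_s)\lesssim\kappa^2$ for every $j\ne i$.

To see this, freeze $j$ as well. This yields integrated intensities $\Lambda_{ja}$ that are independent of the clocks of $j$ and satisfy the analogue of (A.2). We have $Y^j_s=Z^j_s$ unless some $\xi_{ja}$ lies between $\Lambda_{ja}(s)$ and $\lambda_{ja}s$, or two letters have $\xi_{ja}\le\lambda_{ja}s$, or $j$ jumps at least twice in $Y$. Each of these has probability $\mathcal O(\kappa^2)$.

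Consequently, with errors measured in $\mathbb E\|\cdot\|_1$,

$$
\begin{aligned}
\Lambda(\kappa)&=\int_0^\kappa\mu^i_s(Z_s)\,ds+\mathcal O(\kappa^3)
=\kappa\lambda+\int_0^\kappa\varphi(B(s))\,ds+\mathcal O(\kappa^3)\\
&=\kappa\lambda+\kappa\sum_{j\in A^\circ}w_jJ_j+\mathcal O(\kappa^3)
=\kappa(\lambda+\bar v)+\mathcal O(m\kappa^3).
\end{aligned}
$$

The first equality uses the claim and (A.1). The second uses the midpoint rule for $\mu^i_s(x)$, together with
$$\|\mu^i_s(Z_s)-\mu^i_s(x)-\varphi(B(s))\|_1\le\kappa\sum_{j\in A^\circ}L_{ij}.$$
The third uses (A.3). The fourth uses (A.3) and the fact that $m$ binary digits determine $w_j$ within $\kappa$. Thus $\mathbb P(\mathrm I)\lesssim m\kappa^3$.

**Error (II): Retraction.** Fix a letter $a$ with $\lambda_a>0$, and let $k$ be the class of $\lambda_a$. Define the following $\mathcal G$-measurable quantities:

- $M_a=\sum_{j\in A^\circ}(J_{ja})_-$;
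- $P_a=\sum_{j\in A_k^\circ}|J_{ja}|$, and $R_a$, the same sum with one largest term removed;
- $u_a$, the sum of $|\varphi_a(B)-\sum_{j\in B}J_{ja}|$ over $B=A^\circ_{k'b}\cap G_r$, for all triples $(k',b,r)$;
- $f_a$, the sum of $|J_{ja}|$ over the $j\in A^\circ$ for which no $G_r$ contains $j$ and omits $i$.

By (A.3) and $(3/4)^{3m}\le\kappa$,

$$
\mathbb E\sum_a(u_a+f_a)\lesssim m^3\kappa^2. \tag{A.4}
$$

Let $\psi_b$ be the value that $\psi_a^{kb}$ takes if $i\in A_{kb}$. It is $\mathcal G$-measurable, because it only involves sets that omit $i$. We claim that

$$
|\psi_b-\varphi_a(A^\circ_{kb})|\le e_a:=4R_a+4u_a+f_a. \tag{A.5}
$$

This is trivial if $A^\circ_{kb}$ is empty. Otherwise let $j$ maximize $|J_{ja}|$ on $A^\circ_{kb}$, and put $\epsilon=R_a+u_a$. Then $\varphi_a(A^\circ_{kb}\cap G_r)$ is within $\epsilon$ of $J_{ja}\mathbf 1\{j\in G_r\}$ for every $r\ge0$.

If the selected $G_r$ contains $j$, the error is at most $2\epsilon$. Otherwise $|\psi_b|\le\epsilon$, and the error is at most $|J_{ja}|+2\epsilon$. In this case, if some $G_r$ contains $j$ and omits $i$, maximality of $|\psi_b|$ forces $|J_{ja}|\le2\epsilon$. If none does, then $|J_{ja}|\le f_a$. This proves (A.5).

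On $\{i\in A,\ a_i=a,\ w_i=w\}$, we have $\xi_a=\kappa\lambda_a(1-w)$, and $v_a$ is a $\mathcal G$-measurable function $v_a(w)$. The letter fires if and only if $\lambda_aw+v_a(w)\ge0$. Only the nonzero digits of $w$ contribute to $v_a(w)-\bar v_a$, so (A.5) gives
$$|v_a(w)-\bar v_a|\le we_a.$$
Moreover, both $v_a(w)$ and $\bar v_a$ are at least $-M_a-u_a$, since the classes are disjoint and $\sum_b2^{-b}\le1$.

Let $\Omega_a\subseteq[0,1)$ be the set of $w$ at which the two decisions differ. Every $w\in\Omega_a$ satisfies

$$
\lambda_aw\le M_a+u_a,\qquad |\lambda_aw+\bar v_a|\le we_a .
$$

If $M_a\le u_a$, the first inequality gives $\lambda_a|\Omega_a|\le2u_a$. Otherwise it gives $w\le\min\{1,2M_a/\lambda_a\}$, and the second gives $\lambda_a|\Omega_a|\le2\min\{1,2M_a/\lambda_a\}e_a$. By (A.4),

$$
\mathbb P(\mathrm{II})\le\kappa\,\mathbb E\sum_a\lambda_a|\Omega_a|
\lesssim m^3\kappa^3+\kappa\sum_a\mathbb E\big[\min\{1,M_a/\lambda_a\}R_a\big]. \tag{A.6}
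$$

For every $j$, we have $R_a\le\sum_{l\in A_k^\circ\setminus\{j\}}|J_{la}|$. Hence $M_aR_a$ is bounded by a sum over pairs of *distinct* tokens, and independence yields

$$
\mathbb E[M_aR_a]\le\mathbb EM_a\,\mathbb EP_a .
$$

Also, $\sum_a\mathbb EM_a\lesssim\kappa$ and $\sum_a\mathbb EP_a\lesssim\kappa$. We bound the last sum in (A.6) in two ways.

First, $\mathbb EM_a\le L\kappa\beta\lambda_a$, so the sum is $\mathcal O(\beta\kappa^2)$.

Second, $\mathbb P(j\in A_k)\le LS2^{-k}\kappa$ for every $j$ and $k$. If $\lambda_a$ has class $k<m$, then $\lambda_a>2^{-k-1}$, so $\mathbb EP_a\lesssim S\kappa\lambda_a$. These letters contribute $\mathcal O(S\kappa^2)$. The letters of class $m$ contribute at most
$$\mathbb E\sum_{j\in A_m^\circ}\|J_j\|_1\lesssim S2^{-m}\kappa\le S\kappa^2.$$

Therefore $\mathbb P(\mathrm{II})\lesssim(m^3+\min\{S,\beta\})\kappa^3$.

**Error (III): Order of the Clocks.** Condition on $\mathcal G$, and consider the part of (III) where $a_i=a$ and $a^*=c\ne a$.

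If $\sigma\le\tau_i$, then $\lambda_ct\le\xi_c\le\Lambda_c(t)$ at $t=\xi_a/\lambda_a\le\kappa$. Conditioning on $\xi_a$ bounds this probability by $\kappa\lambda_a\gamma_c$.

If $\tau_i<\sigma$, then $\Lambda_a(t)\le\xi_a\le\lambda_at$ at $t=\sigma_c\le\kappa$. Conditioning on $\xi_c$ gives the bound $\Lambda_c(\kappa)\gamma_a$.

Summing over $a,c$ and using (A.2) gives $\mathbb P(\mathrm{III})\lesssim\kappa^3$.

**Error (IV): Unproposed Jumps.** If $i\notin A$ and $\sigma_a\le\kappa$, then $\kappa\lambda_a<\xi_a\le\Lambda_a(\kappa)$. Given $\mathcal G$, this has probability at most $\gamma_a$. Given also $(\xi_a)_a$, a second jump has probability at most $L\kappa$, because it uses the independent clocks $\xi'_c$. By (A.2),

$$
\mathbb P(\mathrm{IV})\le\mathbb E\Big(\sum_a\gamma_a\Big)^2+L\kappa\,\mathbb E\sum_a\gamma_a\lesssim\kappa^3 .
$$

**Error (V): Second Jumps.** The event $H$ and the vectors $\Lambda',\widehat\Lambda'$ are independent of $(\xi'_c)_c$, and $\mathbb P(H)\le L\kappa$. The last two alternatives in (V) thus have probability $\mathcal O(\kappa^3)$. The first has probability at most $\mathbb E[\mathbf 1_H\|\Lambda'-\widehat\Lambda'\|_1]$. On $H$, (A.1) gives

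$$
\|\Lambda'-\widehat\Lambda'\|_1\le L|\sigma-\tau_i|+L\kappa^2+\kappa\sum_jL_{ij}\big(\mathbf 1\{j\text{ moves in }Y'\}+\mathbf 1\{j\in A\}\big).
$$

Each event in the last sum occurs together with $H$ with probability at most $(L\kappa)^2$. Finally,

$$
\mathbb E\big[\mathbf 1_H|\sigma-\tau_i|\big]\le\sum_a\int_0^\kappa\mathbb P\big(\xi_a\text{ lies between }\Lambda_a(t)\text{ and }\lambda_at\big)\,dt\le\kappa\,\mathbb E\sum_a\gamma_a\lesssim\kappa^3 .
$$

Thus $\mathbb P(\mathrm V)\lesssim\kappa^3$. Adding the five bounds proves the proposition. ∎

## Appendix B. Proof of the Second-Order Barrier

We draw a random linear model and construct a Lipschitz function of the sample that separates exact simulation from the solver. The use of symmetry in unqueried directions is standard for matrix–vector lower bounds; see [22].

**The Model.** Let $D=C_0N$, where $C_0$ is a large absolute integer, and put

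$$
\delta=\frac1{2D},\qquad \omega=\frac\delta{2\pi},\qquad \eta=\frac{\omega^2}{512},\qquad M=\Big\lceil\Big(\frac{200}\eta\Big)^2\Big\rceil,\qquad n=\Big\lfloor\frac{d-D}{M+1}\Big\rfloor .
$$

The rows of $W$ are as follows.

- There are $D$ sources, with zero rows.
- There are $n$ relays. Relay $i$ has weights $J_i\in\mathbb R^D$ on the sources. The $J_i$ are independent and uniform on the sphere of radius $1/(2\sqrt D)$, so $\|J_i\|_1\le\frac12$.
- Each relay has $M$ readers, whose only weight is $\frac12$ on that relay.

Any remaining tokens have zero rows. Put $\zeta=\exp(-n\eta^2/(2\omega^2))$, so that $\log(1/\zeta)\asymp n/D^2$. Since $M\asymp D^4$, choosing $C$ large in $d\ge CN^8$ ensures

$$
nM\ge d/2,\qquad 3^{DN}\zeta\le0.01,\qquad (2D+1)^D\zeta\le\tfrac12\sqrt\zeta . \tag{B.1}
$$

To a token with unmasking time $t$, assign $V=e^{-t}-e^{-T}$. These variables are independent and have density one on $[0,\frac12]$. A larger $V$ means earlier unmasking, and $V>0$ means unmasking before $T$.

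Write $(V_j,s_j)$ for this variable and the letter of source $j$. Write $(V_i',s_i')$ for those of relay $i$, and set $Z_i=s'_i(V'_i)_+$. Given $Z_i$, the terminal values of the readers of relay $i$ are independent with mean $Z_i/2$. For any state $y$, let $\widehat Z_i(y)$ be twice the average of these readers in $y$. Then

$$
\mathbb E|\widehat Z_i(y_T)-Z_i|\le2/\sqrt M\le\eta/100. \tag{B.2}
$$

**The Test Function.** Divide $[0,\frac12]$ into $D$ cells $[t_k,t_k+\delta]$. Let $g_k$ be the odd function on $\mathbb R$ that equals $\omega\sin((v-t_k)/\omega)$ on cell $k$ and vanishes elsewhere on $[0,\infty)$.

A *labeling* $\chi$ selects some cells and assigns each selected cell a pair $(j_k,\epsilon_k)\in[D]\times\{\pm1\}$. There are $(2D+1)^D$ labelings. Let $\Pi$ range over the orthogonal projections whose kernel is spanned by $N$ vectors of $\{0,\pm1\}^D$. There are at most $3^{DN}$ of these. Define

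$$
\Psi_{\chi,\Pi}(J,z)=\sum_{k\text{ selected}}\epsilon_k\operatorname{sgn}\big((\Pi J)_{j_k}\big)g_k(z),\qquad
F(y)=\max_\chi\min_\Pi\frac1n\sum_{i=1}^n\Psi_{\chi,\Pi}\big(J_i,\widehat Z_i(y)\big).
$$

The supports of the $g_k$ have disjoint interiors. Hence $|\Psi_{\chi,\Pi}|\le\omega$, and $\Psi_{\chi,\Pi}$ is $1$-Lipschitz in $z$. Changing one token therefore changes $F$ by at most $4/(nM)\le8/d$.

In the next two lemmas, probabilities include the randomness of the weights.

**Lemma B.1.** *Exact simulation satisfies $\mathbb P(F(y_T)\ge2\eta)\ge0.97$.*

*Proof.* Call a cell *simple* if it contains exactly one source value $V_j$, and that value lies in its middle half. Each cell is simple with probability $D\frac\delta2(1-\delta)^{D-1}\ge\frac18$. Changing one $V_j$ changes the number of simple cells by at most two. By McDiarmid's inequality, there are at least $D/16$ simple cells, except with probability $e^{-D/512}\le0.01$.

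Condition on such a realization of the sources. Let $\chi$ select the simple cells, each labeled by its source $j_k$ and the letter $s_{j_k}$. The pairs $(J_i,Z_i)$ are now i.i.d. Denote one of them by $(J,Z)$, with $J=(J^1,\dots,J^D)$. A relay with $V'=v$ has mean letter $\sum_jJ^js_j\mathbf 1\{V_j>v\}$, so

$$
\mathbb E[g_k(Z)\mid J]=\sum_jJ^js_j\int_0^{(V_j)_+}g_k(v)\,dv .
$$

The integral vanishes unless $V_j$ lies in cell $k$. For a simple cell, only $j_k$ contributes, and its integral is $\omega^2\big(1-\cos((V_{j_k}-t_k)/\omega)\big)\ge\omega^2$.

By rotation invariance, $\mathbb E[\operatorname{sgn}\langle u,J\rangle\,J]=c_D\,u/\|u\|_2$ for $u\ne0$, where $c_D=\mathbb E|J^1|$. We have $\mathbb E(J^1)^2=1/(4D^2)$ and $\mathbb E(J^1)^4\le3(\mathbb E(J^1)^2)^2$, so Hölder's inequality gives $c_D\ge1/(4D)$. Taking $u=\Pi e_j$ yields

$$
\mathbb E\big[\operatorname{sgn}((\Pi J)_j)\,J^j\big]=c_D\sqrt{\Pi_{jj}}\ge\frac{\Pi_{jj}}{4D},
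$$

which also holds when $\Pi e_j=0$. The indices $j_k$ are distinct, and $\sum_j(1-\Pi_{jj})\le N\le D/32$. Thus, for every $\Pi$,

$$
\mathbb E\,\Psi_{\chi,\Pi}(J,Z)\ge\frac{\omega^2}{4D}\Big(\frac D{16}-N\Big)\ge4\eta .
$$

By Hoeffding's inequality and (B.1), we have $\frac1n\sum_i\Psi_{\chi,\Pi}(J_i,Z_i)\ge3\eta$ for all $\Pi$, except with probability $0.01$. By (B.2) and Markov's inequality, $\frac1n\sum_i|\widehat Z_i(y_T)-Z_i|\le\eta$, except with probability $0.01$. The Lipschitz bound on $\Psi_{\chi,\Pi}$ completes the proof. ∎

**Lemma B.2.** *The output $\widehat y$ of any solver satisfies $\mathbb P(F(\widehat y)\ge\eta)\le\frac12\sqrt\zeta$.*

*Proof.* Fix the solver's internal randomness. Let $\widehat\Pi$ be the orthogonal projection whose kernel is spanned by the source parts of its queries. The answers depend on $J_i$ only through inner products with those source parts.

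Fix $\Pi$ and $y$. On the event $\{\widehat\Pi=\Pi,\ \widehat y=y\}$, replacing any one $J_i$ by $J_i-2\Pi J_i$ leaves the entire run unchanged, by induction over the queries. This reflection therefore preserves the event. It also preserves the law of the weights, and it negates $\Psi_{\chi,\Pi}(J_i,\widehat Z_i(y))$.

Conditionally on the event, these $n$ terms thus have independent uniform signs given their moduli. By Hoeffding's inequality, their average is at least $\eta$ with probability at most $\zeta$. Bound the minimum in $F$ by its value at $\widehat\Pi$, take a union bound over $\chi$, and apply (B.1). ∎

*Proof of Thm. 5.3.* By Markov's inequality over the weights, $q_T(F\ge2\eta)\ge0.9$ holds with probability at least $0.7$. Similarly, $\widehat q(F\ge\eta)\le\sqrt\zeta\le0.1$ holds with probability at least $0.5$. Fix weights for which both hold. The total variation bound follows immediately.

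Under any coupling, the two values of $F$ differ by at least $\eta$ with probability at least $0.8$. On that event, at least $\eta d/8$ tokens differ. Hence $\mathcal W_1(q_T,\widehat q\,)\ge\eta/10\gtrsim N^{-2}$.

Finally, data processing for the event $\{F\ge2\eta\}$ gives

$$
D_{\rm KL}(q_T\,\|\,\widehat q\,)\ge0.45\log(1/\zeta)-\log2\gtrsim n/D^2\gtrsim dN^{-6}. \qquad∎
$$

## Appendix C. Proof of the Weak-Order Barrier

We show that accurate two-token marginals force a certain matrix of empirical frequencies to be far from low rank, while the query budget forces it to be close. The first implication is inspired by finite forcibility of graph limits [23]. Implicit constants in this appendix are absolute and independent of $C_0$.

**The Model.** Let $K=C_0N$ with $C_0$ a large integer, and put $D=K^3$ and $M=K^6$. Take $D$ sources with uniform letters. Put $z_j=\mathbf 1\{x^j\ne0\}$. Let $V_j=e^{-t_j}$, where $t_j$ is the unmasking time of source $j$; the $V_j$ are i.i.d. uniform on $[0,1]$.

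A *probe* for $f:\{0,1\}^D\to[0,1]$ is a group of $M$ tokens that unmask to $+1$ with probability $f(z)$ and to $-1$ otherwise. Its *reading* is the fraction of $+1$ among them. Under $q_\infty$, given $V$, its tokens are independent with success probability $\int_0^1f((\mathbf 1\{V_j>v\})_j)\,dv$. We call this the *ideal reading*.

For each $I=(i_1,\dots,i_K)\in[D]^K$, draw an independent matrix $\Theta^I$ uniformly from the Frobenius sphere of radius $1/(2K)$ in $\mathbb R^{K\times K}$. Its entries have absolute sum at most $\frac12$. Include the following probes, for all $j,l$ and $I$.

| Function $f$ | Reading | Ideal reading |
|---|---|---|
| $z_j$ | $v_j$ | $V_j$ |
| $z_j(1-z_l)$ | $Y_{jl}$ | $(V_j-V_l)_+$ |
| $\frac12+\sum_{a,b}\Theta^I_{ab}z_{i_a}(1-z_{i_b})$ | $P_I$ | $\frac12+\sum_{a,b}\Theta^I_{ab}(V_{i_a}-V_{i_b})_+$ |

Pad with independent tokens up to length $d$. Every such model satisfies Assump. 5.1 with $L=4$.

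Suppose a solver matches all two-token marginals within $\epsilon_0$, for every choice of the matrices. Put $\epsilon=\epsilon_0+1/M$. It suffices to prove $\epsilon\gtrsim K^{-5}$, so we may assume $\epsilon\le K^{-5}$. From now on, readings refer to the solver's output, and expectations include the matrices.

**Consequences of Accurate Marginals.** A product of two readings is an average of indicators involving at most two tokens. So any polynomial of degree at most two in the readings, with coefficients of bounded absolute sum, has mean within $\mathcal O(\epsilon)$ of its mean at the ideal readings.

Write $Y_I=(Y_{i_ai_b})_{a,b}$. The observation gives

$$
\mathbb E\big(P_I-\tfrac12-\langle\Theta^I,Y_I\rangle\big)^2\lesssim\epsilon. \tag{C.1}
$$

Since $Y_{jl}=(Y_{jl}-Y_{lj})_++\min\{Y_{jl},Y_{lj}\}$, it also gives

$$
\mathbb E\big(Y_{jl}-(v_j-v_l)_+\big)^2\le2\,\mathbb E(Y_{jl}-Y_{lj}-v_j+v_l)^2+2\,\mathbb E[Y_{jl}Y_{lj}]\lesssim\epsilon. \tag{C.2}
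$$

Let $Q$ be the quantile function of the empirical law of $v_1,\dots,v_D$. Using $2\int_0^1sQ(s)\,ds=D^{-2}\sum_{j,l}\max\{v_j,v_l\}$, we obtain

$$
\int_0^1(Q(s)-s)^2ds=\frac13+\frac1D\sum_j(v_j^2-v_j)-\frac1{D^2}\sum_{j,l}(v_j-v_l)_+ .
$$

At the ideal readings, the right side has mean $1/(6D)$. Replacing $(v_j-v_l)_+$ by $Y_{jl}$ and using (C.2) shows that

$$
\mathbb E\int_0^1(Q(s)-s)^2ds\lesssim\sqrt\epsilon+1/D\lesssim K^{-5/2}. \tag{C.3}
$$

Let $\Delta_I$ be the Frobenius distance from $(\min\{v_{i_a},v_{i_b}\})_{a,b}$ to the matrices of rank at most $N+1$.

**Lower Bound on $\Delta_I$.** Choose $I$ uniformly and independently. Given the output, $(v_{i_a})_a$ has the law of $(Q(s_a))_a$ for i.i.d. uniform $s_a$.

Call $a$ *good* if $|Q(s_a)-s_a|\le1/(16K)$ and $|s_a-s_b|>1/(4K)$ for every $b\ne a$. The second condition has probability at least $\frac12$. By (C.3), the first fails with probability $\mathcal O(K^{-1/2})$. So the number $g$ of good indices satisfies $\mathbb Eg\ge K/4$.

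The good values $u_1<\dots<u_g$ are separated by at least $1/(8K)$. Their matrix of minima equals

$$
U\operatorname{diag}(u_1,u_2-u_1,\dots,u_g-u_{g-1})\,U^\top,
$$

where $U$ is the lower triangular matrix of ones. Since $\|U^{-1}\|_{\rm op}\le2$, at least $g-1$ of its eigenvalues are at least $1/(32K)$. The Eckart–Young theorem, applied to this submatrix, gives

$$
\mathbb E\Delta_I^2\ge\frac{K/4-N-2}{(32K)^2}\gtrsim\frac1K. \tag{C.4}
$$

**Upper Bound on $\Delta_I$.** Fix $I$. An evaluation depends on $\Theta^I$ only through its inner product with $(z_{i_a}(1-z_{i_b}))_{a,b}$, a matrix of rank at most one. Let $\mathcal V$ be the span of these matrices over the run, and let $\Pi$ project onto $\mathcal V^\perp$. Every matrix in $\mathcal V$ has rank at most $N$.

As in Lem. B.2, condition on the solver's randomness, on $\mathcal V$, and on the output. The conditional law of $\Theta^I$ is invariant under all orthogonal maps that fix $\mathcal V$ pointwise. Averaging over these maps in (C.1) removes the cross term and gives

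$$
\epsilon\gtrsim\mathbb E\langle\Pi\Theta^I,\Pi Y_I\rangle^2\ge K^{-2}\,\mathbb E\big[\|\Pi\Theta^I\|_F^2\,\|\Pi Y_I\|_F^2\big].
$$

There are at most $2^{KN}$ possible spaces $\mathcal V$, each of dimension at most $N$. For each fixed one, concentration on the sphere gives $\|\Pi\Theta^I\|_F^2\ge1/(8K^2)$, except with probability $e^{-\Omega(K^2)}$. For large $C_0$, a union bound extends this to all of them at once. Since $\|Y_I\|_F^2\le K^2$,

$$
\mathbb E\|\Pi Y_I\|_F^2\lesssim K^4\epsilon+K^2e^{-\Omega(K^2)}.
$$

Now $\min\{v_j,v_l\}=v_j-(v_j-v_l)_+$, and $Y_I-\Pi Y_I$ has rank at most $N$. Together with (C.2), this yields

$$
\mathbb E\Delta_I^2\lesssim K^4\epsilon+K^2e^{-\Omega(K^2)} .
$$

Averaging over $I$ and comparing with (C.4) gives $\epsilon\gtrsim K^{-5}$. Since $1/M=K^{-6}$, a sufficiently large absolute $C_0$ gives $\epsilon_0\ge cN^{-5}$. This proves Thm. 5.4. ∎
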